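\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[margin=3cm]{geometry}
\usepackage[round]{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\e}{\mathbf e}
\newcommand{\eps}{\varepsilon}
\newcommand{\Loss}{\mathcal L}

\title{\Large\textbf{Hybrid Enforcement of Tax Deductions by Sampling:\\ A Square-Root Law}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Tax authorities verify self-reported data by sampling: they check a few invoices and open a full audit if one fails. We study optimal enforcement with this technology for risk-neutral firms that have known revenue and private, finely divisible deductions in any number of categories. If the distribution of deductions is regular and full audits are expensive enough, the optimal outcome among all adaptive, randomized policies without rewards is unique and has a closed form. Firms itemize truthfully and keep an undocumented allowance. There is no verification frontier and no bunching. For every density with a finite square-root moment, an allowance proportional to the square root of cost-weighted claims is asymptotically optimal as checks become cheap. For smooth densities, and budgets that buy many checks but few full audits, the minimal tax gap is close to inversely proportional to the budget. Rewards for compliance, if bonds are ruled out, multiply the asymptotic loss by an explicit constant between $1/2$ and $e^{-1/2}$.

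\medskip
\textbf{Keywords:} \emph{Audit sampling, Data verification, Multidimensional screening, Tax gap}.
\textbf{JEL-codes:} D82, H26, H83, M42.
\end{abstract}

\section{Introduction}

Third-party reporting has made the revenue of many firms visible to the tax authority. Evasion has partly moved to the other side of the return: firms whose revenue becomes observable claim higher costs \citep{carrillo,slemrod}. These claims rest on thousands of entries. One entry is cheap to check, while examining all of them is expensive.

\citet{hfc}, henceforth HFC, ask how an authority should combine cheap verification of self-reported data with costly profit audits. In their model a failed data check triggers a profit audit. Enforcement is organized around a global verification frontier, below which every report is verified at the rate that deters misreporting completely. That structure rests on a check that exposes any discrepancy, however small. A sample of entries cannot do this, because the chance of drawing a false entry shrinks with the size of the lie. The authority must then decide how much to check, where to check, and how much evasion to tolerate.

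This paper answers these questions when revenue is known and the tax is linear. We keep the objective, penalties and commitment assumption of HFC. A firm privately knows its legitimate deductions in $m$ categories, each made of many small entries. The authority may check entries one at a time, adapt to what it finds, and order a profit audit at any point. Firms may misstate their tax and all $m$ claims jointly.

Our main result is an exact solution of this multidimensional screening problem (Proposition~\ref{prop:exact}). It requires a regular distribution and sufficiently expensive profit audits, and Proposition~\ref{prop:regular} gives primitive conditions for both. The authority lets a firm with deductions $d$ understate its tax by an \emph{allowance} $U^*(d)$, which is the positive root of a quadratic equation. It samples each category roughly in proportion to the tax value of the claims and escalates when an entry fails. Every optimal policy produces this outcome. Firms itemize truthfully, all are subject to sampling, and neither tax nor data reports bunch.

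Local incentive constraints suggest this policy but cannot establish its optimality. Combining checks with profit audits on a thin set of types would satisfy those constraints at almost no cost. The main step of the proof is a lower bound that excludes such policies by using deviations of finite size, even though none of these binds at the optimum.

The solution has a leading term that does not depend on the distribution. For every density with a finite square-root moment, an allowance proportional to the square root of cost-weighted claims is asymptotically optimal as checks become cheap (Proposition~\ref{prop:sqrt}). For smooth densities, and a budget $B$ per firm that buys many checks but only a small fraction of a profit audit, the minimal tax gap is
\[
G(B)\approx\frac{1}{\pi B}\Bigl(\E\sqrt{\textstyle\sum_j\rho_jd_j}\Bigr)^2 .
\]
Here $\rho_j$ is the cost of a check in category $j$ and $\pi$ is the penalty rate. Proposition~\ref{prop:budget} gives explicit error bounds.

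Finally, the square-root law survives when the authority may reward compliant firms, provided that firms cannot post bonds. In the cheap-check limit, optimal rewards reduce the loss by between 39 and 50 percent, depending only on $\pi$ (Proposition~\ref{prop:rewards}).

\subsection*{Illustrative example}

A firm has legitimate deductions worth \$1,000,000 in tax, and a detected evader pays twice the evaded amount. The authority checks on average one entry per \$10,000 claimed. Padding the claim by $z$ is then detected with probability $1-e^{-z/10{,}000}$ and yields $z(2e^{-z/10{,}000}-1)$. This is positive for small $z$, as it would be at any finite sampling rate.

Now let the firm deduct a further \$5,000 without documentation. The amount is never questioned unless an entry fails, in which case it counts as evasion. Padding yields
\[
(5{,}000+z)\,(2e^{-z/10{,}000}-1),
\]
which is largest at $z=0$. The allowance gives the firm something to lose from even a small lie.

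Halving the allowance would require twice the sample. At \$50 per check, an allowance $U$ therefore costs $U+50\cdot10^6/(2U)$ in lost tax and checks together. The minimum is at $U=\$5{,}000$, with 100 checks. For a firm with a hundred times the deductions, both numbers are only ten times as large.

\medskip
Section~\ref{sec:model} describes the model. Section~\ref{sec:local} derives a candidate policy, and Section~\ref{sec:opt} gives conditions under which it is optimal. Section~\ref{sec:value} turns to general distributions, the tax gap and rewards. Section~\ref{sec:lit} reviews earlier work, and Section~\ref{sec:conc} concludes. The longer proofs are in the Appendix.

\section{Model}\label{sec:model}

\paragraph{Firms.}
There is a unit mass of risk-neutral firms. A firm's type is $d\in S:=(0,\infty)^m$, where $d_j$ is the tax value of its legitimate deductions in category $j$. Write $|d|=\sum_jd_j$, and let $\e_j$ be the $j$th unit vector. Types have a density $h$ with $\E\sqrt{|d|}<\infty$. The tax liability is
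\[
T(d)=R-|d|,
\]
where $R$ is the known tax on revenue. Negative liabilities are refunded, as under a value-added tax. Firms with different revenue can be treated as separate populations.

\paragraph{Reports.}
A firm declares a tax $x\in\mathbb R$ and itemizes claims $c\in S$. It may also send any message that the authority (the IRS) asks for. It privately chooses the amount $g_j\in[0,\min\{c_j,d_j\}]$ of each claim that consists of valid entries. The declared tax need not equal $T(c)$, and the difference $T(c)-x$ is an undocumented deduction.

\paragraph{Audits.}
A \emph{check} in category $j$ costs $\rho_j>0$. It draws an entry from the claim, which is valid with probability $g_j/c_j$, independently across checks. Entries are thus infinitesimal, and false ones look like valid ones until they are checked. A \emph{profit audit} costs $\rho_Y(d)>0$ and reveals $d$. We write
\[
r(d)=\sum_j\rho_jd_j,\qquad \bar\rho=\max_j\rho_j .
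\]
A \emph{policy} specifies, for each report and each finite history of results, whether to make another check and where, to stop, or to stop and order a profit audit. Each choice may be random.

\paragraph{Penalties.}
A profit audit leads to the payment $\pi(T(d)-x)^+$, where $\pi>1$, as in \citet{yitzhaki} and HFC. There are no other fines. Rewards are excluded until Section~\ref{sec:rewards}.

\paragraph{A firm's problem.}
A firm that understates its tax by $u=T(d)-x$ and is profit-audited with probability $\alpha$ gains $u-\pi\alpha u^+$. The IRS commits to a policy together with a measurable best response for every type in $S$. Let $u(d)$, $\alpha(d)$ and $k_j(d)$ be the resulting understatement, profit-audit probability and expected number of checks in category $j$. Declaring the true tax gains zero. Hence $u\ge0$, and the firm's \emph{rent} is
\[
W=u(1-\pi\alpha)\in[0,u].
\]

\paragraph{The IRS' problem.}
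The tax gap and the enforcement expenditure are
\[
G=\E u,\qquad \rho=\E\Bigl[\rho_Y\alpha+\sum_j\rho_jk_j\Bigr].
\]
Let $G(B)$ be the infimum of $G$ subject to $\rho\le B$. As in HFC, audits that occur only off the equilibrium path do not use the budget. For a shadow price $\lambda>0$, define the \emph{loss} $\Loss=G+\lambda\rho$. A policy that minimizes $\Loss$ and spends $B$ attains $G(B)$. Any lower bound on $\Loss$ also applies to public lotteries over policies.

It is convenient to rescale:
\[
\nu_j=\frac{\lambda\rho_j}{\pi},\quad \bar\nu=\max_j\nu_j,\quad \kappa=\frac{\lambda\rho_Y}{\pi},\quad A(d)=\sum_j\nu_jd_j,\quad a=\pi\alpha,\quad b_j=\frac{\pi k_j}{d_j}.
\]
Then $\Loss=\E\ell$, where
\begin{equation}\label{eq:loss}
\ell=u+\kappa a+\sum_j\nu_jd_jb_j .
\end{equation}
In the \emph{cheap-check limit}, all $\rho_j$ are multiplied by $\theta\downarrow0$, while $h$, $\pi$, $\lambda$ and $\rho_Y(\cdot)$ stay fixed.

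\section{Benchmark--Local incentives}\label{sec:local}

If data were truthful, the IRS would know each liability and could close the tax gap by the threat of an audit alone. With strategic data, a firm can imitate one that has larger deductions. The first lemma limits how well any policy can detect this.

\begin{lemma}[Imitation]\label{lem:imit}
Fix a policy, a type $d$ and $z\in(0,d_j)$. Type $d-z\e_j$ can file the report of type $d$ and be profit-audited with probability at most
\[
\alpha(d)+\min\bigl\{k_j(d)\,z/d_j,\ 1-(1-z/d_j)^{k_j(d)}\bigr\}.
\]
In particular,
\begin{equation}\label{eq:IC}
W(d-z\e_j)\ge\bigl(u(d)+z\bigr)\bigl(1-a(d)-b_j(d)z\bigr).
\end{equation}
\end{lemma}

\begin{proof}
The imitator replaces $g_j$ by $g_j(1-z/d_j)$, which is feasible. Run the policy on both firms with the same random draws. Mark each check in category $j$ independently with probability $z/d_j$, and let the imitator's entry be valid exactly when that of type $d$ is valid and unmarked. This gives the imitator the correct distribution of results.

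The number $K$ of checks that type $d$ receives in category $j$ is independent of the marks. The two runs coincide unless one of these checks is marked, which has probability $1-\E(1-z/d_j)^K$. The union bound and Jensen's inequality give the two estimates.
\end{proof}

To find a candidate, suppose for now that no profit audit occurs in equilibrium and that $u=W=U$ is smooth and positive. Letting $z\downarrow0$ in \eqref{eq:IC} gives $b_j\ge(1+\partial_jU)/U$. If these constraints bind, a formal integration by parts gives
\[
\Loss=\E\Bigl[U+\frac AU+\sum_j\nu_jd_j\,\partial_j\ln U\Bigr]
=\E\Bigl[U+\frac AU-M\ln U\Bigr],
\qquad M:=\sum_j\nu_j\frac{\partial_j(d_jh)}{h}.
\]
The last integrand can be minimized type by type. The minimizer solves $U^2=MU+A$, so
\begin{equation}\label{eq:Ustar}
U^*(d)=\frac{M(d)+\sqrt{M(d)^2+4A(d)}}{2}.
\end{equation}
Several dimensions cause no difficulty here, because each direction of misreporting has its own sampling rate.

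This calculation is only a heuristic. It ignores large and joint deviations, and it assumes away profit audits. With such audits the local constraint becomes $\partial_jW\le b_ju-(1-a)$, where $u=W/(1-a)$. The permitted slope involves the product of $b_j$ and $u$, whereas the loss \eqref{eq:loss} is additive in them. Making both large on a thin set of types would therefore raise the rent at almost no cost. The next section deals with both gaps.

\section{Equilibrium--Optimal sampling}\label{sec:opt}

\subsection{Allowance rules}

Define
\[
f(D)=1-\pi\bigl(1-e^{-D/\pi}\bigr),\qquad \bar D=\pi\ln\frac{\pi}{\pi-1},\qquad \eps=\frac1{2+2\bar D}.
\]
A firm keeps the expected share $f(D)$ of its evasion if it is audited with probability $1-e^{-D/\pi}$. The function $f$ is convex and decreasing, vanishes at $\bar D$, and satisfies $1-D\le f(D)\le e^{-D}$ for $D\ge0$. Since $\bar D>1$, we have $\eps<1/4$. For $\pi=2$, $\eps\approx0.21$.

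Call a $C^2$ function $U$ on $S$ \emph{gradual} if $\inf U>0$ and, for all $i,j$,
\[
|\partial_jU|\le\eps,\qquad U^2\,\partial_i\partial_j\ln U\ge-\eps^2 .
\]
The \emph{allowance rule} for $U$ is the following policy. A report with $x<T(c)-U(c)$ is profit-audited. Any other report receives independent Poisson numbers of checks, with mean
\begin{equation}\label{eq:k}
\frac{c_j\,\bigl(1+\partial_jU(c)\bigr)}{\pi\,U(c)}
\end{equation}
in category $j$, and is profit-audited if and only if some entry fails.

\begin{lemma}[Truthful itemization]\label{lem:rule}
Under the allowance rule for a gradual $U$, the unique best response of type $d$ is $c=g=d$ and $x=T(d)-U(d)$.
\end{lemma}

\subsection{The optimal policy}

\begin{proposition}[Optimal enforcement]\label{prop:exact}
Fix $\lambda>0$, let $h$ be positive and $C^3$ on $S$, and define $U^*$ by \eqref{eq:Ustar}. Suppose that
\begin{enumerate}
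\item[(R1)] $U^*$ is gradual;
\item[(R2)] $U^*\,\partial_j\ln(d_jh)\ge-1/2$ on $S$ for every $j$;
\item[(R3)] $\rho_Y(d)\ge120\,r(d)/U^*(d)$ on $S$.
\end{enumerate}
Then the allowance rule for $U^*$ minimizes $\Loss$ among all policies. It therefore attains $G(B)$ at its own expenditure $B$. Under every policy that minimizes $\Loss$, almost every type has
\[
c=g=d,\qquad x=T(d)-U^*(d),\qquad \alpha=0,\qquad k_j=\frac{d_j(1+\partial_jU^*)}{\pi U^*}.
\]
\end{proposition}

Conditions (R1) and (R2) limit how fast the allowance changes, and how fast the density falls, over a distance of one allowance. Condition (R3) says that a profit audit costs at least about $120\pi$ times the prescribed sample. We have not optimized this constant. The following result gives sufficient conditions on primitives.

\begin{proposition}[Regular economies]\label{prop:regular}
Let $h(d)=e^{-\psi(d)}\prod_jd_j^{\,n_j-1}$, with $n_j>0$ and $\sum_j\rho_jn_j\ge2\bar\rho/\eps$. Suppose that $\psi$ is $C^3$ and that its partial derivatives of order $i=1,2,3$ are bounded in absolute value by a constant times $(1+|d|)^{1/2-i}$. Suppose also that $\inf_S\rho_Y(d)/\sqrt{|d|}>0$. Then, for each $\lambda>0$, conditions (R1)--(R3) hold for all sufficiently small $\theta$.
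\end{proposition}

The bounds on $\psi$ allow Pareto-type and lognormal-type tails in $|d|$. With $\pi=2$ and equal check costs, the restriction on the exponents holds when $\sum_jn_j\ge10$. Ten categories with $n_j=1$ are enough.

\begin{example}[Pareto tails]
Let $\nu_j=\nu$ and $n=\sum_jn_j\ge2/\eps$. Let $h$ be proportional to $(1+|d|)^{-n-\tau}\prod_jd_j^{\,n_j-1}$, so that total deductions have tail index $\tau>1/2$. This density meets the conditions of Proposition~\ref{prop:regular}, and $U^*$ is given by \eqref{eq:Ustar} with
\[
A=\nu|d|,\qquad M=\nu\,\frac{n-\tau|d|}{1+|d|}.
\]
As $|d|\to\infty$, $U^*=\sqrt{\nu|d|}-\nu\tau/2+o(1)$.
\end{example}

\begin{remark}[Frontier and bunching]
Under the conditions of Proposition~\ref{prop:exact}, almost every firm is sampled with positive probability, so there is no frontier beyond which verification stops. The declared tax $T(d)-U^*(d)$ is strictly decreasing in each $d_j$, so neither tax nor data reports have atoms. The profit bunching predicted by HFC thus need not arise when data determine the liability and are verified by sampling.
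\end{remark}

\begin{remark}[What to sample]
By \eqref{eq:k}, the number of checks per dollar of tax relief is within a factor $1\pm\eps$ of $1/(\pi U^*)$ in every category. This holds even for categories that are much more expensive to check, since padding would move to any category that was sampled less. Expensive categories mainly raise the common allowance.
\end{remark}

\section{Value of data}\label{sec:value}

\subsection{The square-root law}

Truthful data would give a zero tax gap. The gap $G(B)$ is therefore what HFC call the implementation cost of strategic data. We now measure it without (R1) and (R2). Let
\[
\Sigma=\E\sqrt{r(d)},\qquad\text{so that}\qquad \E\sqrt A=\Sigma\sqrt{\lambda/\pi}.
\]
The \emph{square-root rule} is the allowance rule for
\[
U_0(d)=\sqrt{A(d)+\delta^2},\qquad \delta=\bar\nu/\eps .
\]
It is gradual, because $\partial_jU_0=\nu_j/(2U_0)\in(0,\eps/2]$ and $U_0^2\,\partial_i\partial_j\ln U_0=-\nu_i\nu_j/(2U_0^2)\ge-\eps^2/2$. Given $\lambda$, it does not depend on $h$.

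\begin{proposition}[Square-root law]\label{prop:sqrt}
Let $h$ be any density with $\E\sqrt{|d|}<\infty$, and let $\rho_Y$ be any positive measurable function. In the cheap-check limit, the infimum of $\Loss$ over all policies and the loss of the square-root rule both equal
\[
(2+o(1))\,\Sigma\sqrt{\lambda/\pi}.
\]
\end{proposition}

Under this rule, evasion per dollar of deductions falls when a firm's deductions are scaled up. For given revenue, evasion also falls when a lower deduction raises the firm's liability. A cutoff policy has the opposite effect, because it leaves the largest rents to the most profitable firms in a class.

The next result involves no limit. For a $C^1$ density, set
\[
J_j=\int_S|\partial_j(d_jh)|,\qquad C=\frac2\pi\Bigl(\frac{\bar\rho}{\eps}+\sum_j\rho_jJ_j\Bigr).
\]
The numbers $J_j$ do not change when deductions are rescaled. Thus $C$ is the cost of a fixed number of checks, however large firms are.

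\begin{proposition}[Tax gap and budget]\label{prop:budget}
Let $h$ be $C^1$ on $S$ with $C<\infty$, and let $B>C$. Define
\[
\zeta=\frac1\Sigma\,\E\Bigl[\sqrt{r(d)}\;\mathbf 1\bigl\{\rho_Y(d)<120\pi(B+C)\sqrt{r(d)}/\Sigma\bigr\}\Bigr].
\]
Then
\[
(1-123\,\zeta)\,\frac{\Sigma^2}{\pi(B+C)}\ \le\ G(B)\ \le\ \frac{\Sigma^2}{\pi(B-C)},
\]
and a square-root rule achieves the upper bound.
\end{proposition}

The number $\zeta$ is the weighted share of firms whose profit audits are not expensive relative to the budget. When $\zeta$ is negligible and $B$ is large relative to $C$, doubling the budget roughly halves the tax gap. So does halving the cost of a check.

\begin{example}[Lognormal deductions]
Let $m=1$ and $\pi=2$, and let $\ln d$ be normal with unit variance. Then $J_1\approx0.8$, and $C$ is the cost of about $5.6$ checks. If the budget buys 100 checks per firm and $\zeta=0$, then $G(B)$ is within 6 percent of $\Sigma^2/(\pi B)$.
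\end{example}

\subsection{Rewards}\label{sec:rewards}

Optimal audit mechanisms often reward those who are found to be truthful \citep{border,mookherjee}. Suppose now that the IRS may pay nonnegative rewards that depend on everything it observes, and add their expected cost to $\Loss$. We require $x\le T(d)$, since an overpayment could otherwise serve as a bond and remove the limit on penalties. Let
\[
\gamma=\max_{D\ge0}Df(D)\in[1/4,\,1/e].
\]

\begin{proposition}[Rewards]\label{prop:rewards}
Let $h$ and $\rho_Y$ be as in Proposition~\ref{prop:sqrt}, with $\E\rho_Y<\infty$. In the cheap-check limit, the infimum of the loss over all policies with rewards is
\[
(2\sqrt\gamma+o(1))\,\Sigma\sqrt{\lambda/\pi}.
\]
\end{proposition}

The bound is approached by a policy under which firms declare their exact liability and a rare profit audit pays a prize for correct claims. A firm that pads its claims loses the prize for certain, whereas it loses an allowance only if it is caught. This improves the constant and leaves the square-root form unchanged.

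\section{Literature}\label{sec:lit}

The model builds on HFC, from whom we take the tax-gap objective and the use of cheap data checks to trigger profit audits. Two-stage audits also appear in \citet{heyes}. HFC allow data to be a noisy signal of profit and verify them in one piece. Here data determine the liability and are verified entry by entry, so neither model contains the other. Cutoff audit policies go back to \citet{townsend}, \citet{reinganum} and \citet{sanchez}, and audit classes to \citet{scotchmer}. \citet{border} and \citet{mookherjee} study random audits with rewards, and the rare prize in Proposition~\ref{prop:rewards} is adapted from that literature. \citet{rhoades} studies tax returns with several separately auditable components. \citet{meir} characterize the tradeoff between bias and verification for a scalar type that an audit reveals completely, and also give mechanisms for noisy audits.

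Sampling in proportion to value is established audit practice \citep{leslie}. \citet{gouleakis} show that it certifies a sum with a number of checks inversely proportional to the relative error. \citet{azar} give an essentially tight bound on the number of checks for a prescribed accuracy, together with a payment rule under which an exact report is optimal. The order of magnitude of our upper bounds can be anticipated from these results. Our contribution is to choose accuracy optimally for each type, to identify the exact optimum and the sharp constants, and to prove optimality against adaptive policies that can also use full audits. The idea that a rent at stake deters misconduct is due to \citet{becker}.

Partial verification of a multidimensional report is studied by \citet{glazer} and \citet{carroll}, with a fixed capacity to check one dimension. Our sampling weights resemble those of Carroll and Egorov in following the marginal gain from each claim. \citet{ball} develop a first-order approach for costless tests whose power depends on the lie. In our model the strength of the test is costly and is chosen in every dimension. The integration by parts in Section~\ref{sec:local} follows \citet{myerson} and \citet{rochet}. The running minimum used in Appendix~\ref{app:lower} is a variant of F.~Riesz's rising-sun construction.

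\section{Conclusion}\label{sec:conc}

Sampling alone cannot deter a small lie by a firm that has nothing at stake. When revenue is known and checks are cheap relative to profit audits, the authority therefore does best to leave each firm a rent and to put that rent at risk. In regular economies without rewards we obtained the optimal rent and sampling rates exactly. For general densities they follow a square-root law as checks become cheap.

Two cases remain open. The exact optimum is not characterized when (R1)--(R3) fail, in particular when a profit audit costs about as much as a sample. Nor do we treat income that leaves no entry to check, such as unreported cash sales.

\appendix
\section*{Appendix}

\section{Allowance rules}

\begin{proof}[Proof of Lemma~\ref{lem:rule}]
The proposed response gains $U(d)>0$. A report with $x<T(c)-U(c)$ gains at most zero, so consider any other report. Graduality does not depend on the unit of money, and we choose the unit so that $U(c)=1$. Put
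\[
z=(c-d)^+,\quad Z=|z|,\quad Y=|(d-c)^+|,\quad D=Z+\nabla U(c)\cdot z\ge(1-\eps)Z .
\]
The understatement is at most $1+Z-Y$. The number of failed checks is Poisson with mean at least $D/\pi$. The gain is therefore nonpositive if $1+Z-Y\le0$ or $D\ge\bar D$. Otherwise it is at most $(1+Z-Y)e^{-D}$, and $Z<\bar D/(1-\eps)$.

In this remaining case $\eps(1+2Z)<1$, because $\eps(1+2\bar D)=1-\eps$. Let $d'=c-z$. At the point of the segment from $c$ to $d'$ that lies at $\ell^1$-distance $t\in[0,Z]$ from $c$,
\begin{equation}\label{eq:seg}
U\ge1-\eps t>\eps(1+t).
\end{equation}
If $Z>0$, let $\chi(t)=\ln U(c-tz/Z)$. Graduality and \eqref{eq:seg} give $\chi''(t)>-(1+t)^{-2}$. Also $\chi(0)=0$ and $Z\chi'(0)=-\nabla U(c)\cdot z$. Integrating twice yields $\chi(Z)>\ln(1+Z)-D$. Thus $U(d')\ge(1+Z)e^{-D}$, strictly if $Z>0$. Using \eqref{eq:seg} at $t=Z$,
\[
(1+Z-Y)e^{-D}\le U(d')-Y\frac{U(d')}{1+Z}\le U(d')-\eps Y\le U(d).
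\]
The first inequality is strict if $Z>0$, and the second if $Y>0$. Every best response thus has $c=d$. Given $c=d$, a smaller understatement or $g\ne d$ strictly lowers the gain.
\end{proof}

\section{A lower bound for all policies}\label{app:lower}

Fix any policy, and any $C^1$ function $U$ on $S$ with $\inf U>0$ and $|\partial_jU|\le1/4$ for all $j$. Define
\[
\bar u=\min\{u,3U\},\qquad \beta_j=\min\{Ub_j+120a,\ 120\},
\]
\[
\Delta_j(\eta)=(1+\eta)\Bigl(\frac{\bar u}U-1\Bigr)+\beta_j-1-\partial_jU .
\]
The quantity $\Delta_j$ weighs the policy's evasion and enforcement against those of the allowance rule for $U$. Call a function $F$ on $(0,\infty)$ \emph{upper Lipschitz} if each compact interval has a constant $L$ such that $F(s)-Ls$ is nonincreasing on it. Such a function is differentiable almost everywhere.

\begin{lemma}\label{lem:key}
Fix $j$ and all coordinates other than $s=d_j$. There is an upper Lipschitz function $F:(0,\infty)\to[-1-\ln3,\ln3]$ such that, for almost every $s$ and every $\eta\ge-1/2$,
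\begin{equation}\label{eq:key}
\Delta_j(\eta)\ge UF'+\eta F .
\end{equation}
At these points, equality requires $u=U$, $\alpha=0$ and $F=0$.
\end{lemma}

\begin{proof}
We drop the index $j$ and write primes for derivatives in $s$. Extend $U$ continuously to $s=0$.

\emph{Step 1: a regularized rent.} For $t\ge0$, let
\[
\underline W(t)=\max\Bigl\{0,\ \sup_{s>t,\ b(s)<\infty}\bigl(u(s)+s-t\bigr)\bigl(1-a(s)-b(s)(s-t)\bigr)\Bigr\}.
\]
This is a supremum of lower semicontinuous functions, and so is lower semicontinuous. By \eqref{eq:IC}, $\underline W\le W$ on $(0,\infty)$. Define
\[
I(s)=\exp\int_0^s\frac9U,\qquad Q(s)=I(s)\min\{\underline W(s),3U(s)\}-36\int_0^sI,\qquad \tilde Q(s)=\min_{[0,s]}Q,
\]
\[
w(s)=\frac{\tilde Q(s)+36\int_0^sI}{I(s)},\qquad V=\frac wU .
\]
The minimum is attained by lower semicontinuity. We have $0\le w\le\min\{\underline W,3U\}$, and the second inequality is an equality wherever $Q=\tilde Q$. In particular, $0\le V\le\bar u/U\le3$.

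Since $\tilde Q$ is nonincreasing, $V$ is upper Lipschitz. At points of differentiability,
\begin{equation}\label{eq:ode}
w'\le9(4-V)\le36,
\end{equation}
and $w'=9(4-V)$ on any interval where $\tilde Q$ is constant. Let
\[
\phi(v)=\min\{3,1/v\},\qquad \Phi(v)=\int_1^v\phi,\qquad F=\Phi(V).
\]
Thus $\Phi(v)=\ln v$ for $v\ge1/3$ and $\Phi(v)=3v-1-\ln3$ for $v\le1/3$. Because $\Phi$ is increasing and $C^1$, $F$ is upper Lipschitz and has the stated range.

\emph{Step 2: enforcement pays for the growth of $w$.} Let $\tilde Q$ be differentiable at $s$, with $V(s)<3$, and put $q=w'(s)\le36$. We claim that
\begin{equation}\label{eq:pay}
\beta\ge\phi(V)(1+q)\quad\text{at }s.
\end{equation}
The right side is at most $111$, so it is enough to show that $Ub+120a\ge\phi(V)(1+q)$. This is immediate if $Ub\ge3(1+q)$ or $a\ge\min\{1,1+q\}$. Writing $\sigma=1-a$, we may therefore assume
\[
Ub<3(1+q),\qquad \sigma>0,\qquad \sigma+q>0 .
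\]
Here and below, functions without an argument are evaluated at $s$. We have $u=W/\sigma\ge w/\sigma$. For $0<z\le s$, it follows that
\begin{equation}\label{eq:parab}
\underline W(s-z)\ge\Bigl(\frac w\sigma+z\Bigr)(\sigma-bz)=w-\Bigl(\frac{bw}\sigma-\sigma\Bigr)z-bz^2 .
\end{equation}
This uses the definition of $\underline W$ when $\sigma\ge bz$, and $\underline W\ge0$ otherwise. We now show that
\begin{equation}\label{eq:slope}
bw\ge\sigma(\sigma+q).
\end{equation}

\emph{Case A: $\tilde Q(t)>\tilde Q(s)$ for all $t<s$.} By continuity at $s$, each $t<s$ has a $t'\in(t,s)$ with $\tilde Q(t')<\tilde Q(t)$. A minimizer of $Q$ on $[0,t']$ then lies in $(t,t']$, and $Q=\tilde Q$ at that point. Since $V<3$ near $s$, there is a sequence $z\downarrow0$ along which
\[
\underline W(s-z)=w(s-z)=w-qz+o(z).
\]
Comparing with \eqref{eq:parab} gives \eqref{eq:slope}.

\emph{Case B: $\tilde Q(t)=\tilde Q(s)$ for some $t<s$.} Then $Q$ attains its minimum over $[0,s]$ at some $s-z<s$, and $\tilde Q$ is constant on $[s-z,s]$. For $t$ inside this interval, $w'(t)=9(4-V(t))\ge9$ and
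\[
U(t)V'(t)=w'(t)-V(t)U'(t)\ge w'(t)-3/4>0 .
\]
So $V$ increases on the interval. It follows that $w'(t)\ge q\ge9$. It also follows that $V(s-z)<3$, and hence that $\underline W(s-z)=w(s-z)$.

Because $w(s-z)\ge0$, we have $z\le w/9\le U/3$, so $U(t)\le13U/12$. Therefore
\[
w''(t)=-9V'(t)\le-\frac{8(q-3/4)}{U}\le-\frac{6(1+q)}U\le-2b .
\]
Taylor's formula gives $\underline W(s-z)\le w-qz-bz^2$. Comparing with \eqref{eq:parab} again gives \eqref{eq:slope}.

By \eqref{eq:slope}, $V>0$ and
\[
Ub\ge\frac{\sigma(\sigma+q)}V\ge\phi(V)\bigl(1+q-a(2+q)\bigr)\ge\phi(V)(1+q)-114a .
\]
This proves \eqref{eq:pay}.

\emph{Step 3: conclusion.} Let $\tilde Q$ be differentiable at $s$, and let $\eta\ge-1/2$. If $V(s)=3$, then $V$ has a maximum at $s$, so $F'=0$. Also $\bar u=3U$. Hence
\[
\Delta(\eta)-UF'-\eta F\ge1-U'+\eta(2-\ln3)>0 .
\]
If $V(s)<3$, use \eqref{eq:pay} and $q=UV'+VU'$ to obtain
\[
\Delta(\eta)-UF'-\eta F\ge(1+\eta)\Bigl(\frac{\bar u}U-V\Bigr)+\Xi(V),
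\]
where
\[
\Xi(v)=(1+\eta)(v-1)+\phi(v)-1+\bigl(v\phi(v)-1\bigr)U'-\eta\Phi(v).
\]
For $v\ge1/3$,
\[
\Xi(v)=\Bigl(\frac1v-1+\ln v\Bigr)+(1+\eta)(v-1-\ln v),
\]
which is zero at $v=1$ and positive elsewhere. On $[0,1/3]$ the function $\Xi$ is affine, with $\Xi(1/3)>0$ and $\Xi(0)=1-U'+\eta\ln3>0$. This proves \eqref{eq:key}.

Equality requires $V=1$ and $\bar u=U$. Then $F=0$ and $u=U=w\le W=u(1-a)$, so $a=0$.
\end{proof}

We use the lemma through one observation. Let $F$ be bounded and upper Lipschitz. Let $p\ge0$ be $C^1$ and tend to zero along some sequences $s_0\to0$ and $s_1\to\infty$. Then $pF$ is upper Lipschitz, so along these sequences
\begin{equation}\label{eq:parts}
\int_{s_0}^{s_1}(pF'+p'F)\ge p(s_1)F(s_1)-p(s_0)F(s_0)\longrightarrow0 .
\end{equation}
For a $C^1$ density $h$, the function $p=\nu_jd_jh$ qualifies on almost every line in direction $j$, because $h$ is integrable on almost every such line.

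\section{Exact optimality}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
Write $U=U^*$, $p_j=\nu_jd_jh$ and $\eta_j=U\partial_jp_j/p_j$. By (R2), $\eta_j\ge-1/2$. The equation $U^2=MU+A$ reads
\begin{equation}\label{eq:foc}
U^2=\sum_j\nu_jd_j(1+\eta_j).
\end{equation}

\emph{Integrability.} By \eqref{eq:foc}, $U^2\ge A/2$. So $\sum_jp_j/U=hA/U\le h\sqrt{2A}$ is integrable. The negative part of $\partial_jp_j$ is at most $p_j/(2U)$, and $p_j$ vanishes along sequences at both ends of almost every line. Hence $\int|\partial_jp_j|\le\int p_j/U<\infty$. It follows that $U=M+A/U$ has finite mean and that each $p_j\Delta_j(\eta_j)/U$ is integrable.

\emph{Optimality.} By Lemma~\ref{lem:rule}, the allowance rule has the finite loss $\E\ell^*$, where
\[
\ell^*=U+\sum_j\frac{\nu_jd_j}U(1+\partial_jU).
\]
Consider any policy. Condition (R3) says that $\kappa\ge120A/U$, so $\ell\ge\bar u+\sum_j\nu_jd_j\beta_j/U$. Together with \eqref{eq:foc}, this gives
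\[
(\ell-\ell^*)h\ge\sum_j\frac{p_j}U\,\Delta_j(\eta_j).
\]
On a line in direction $j$, Lemma~\ref{lem:key} bounds the $j$th term below by $p_jF'+p_j'F$. By \eqref{eq:parts}, the term has a nonnegative integral over almost every such line. Fubini's theorem gives $\E\ell\ge\E\ell^*$.

\emph{Uniqueness.} If $\E\ell=\E\ell^*$, then \eqref{eq:key} with $\eta=\eta_j$ is an equality almost everywhere on almost every line. So $u=U$, $\alpha=0$ and $F=0$ almost everywhere on these lines. Then $F'=0$ almost everywhere, which gives $\beta_j=1+\partial_jU$ and the formula for $k_j$.

It remains to show that $c=g=d$. For almost every $d$, we have $u(d)=U(d)$, $\alpha(d)=0$, and
\[
W(d-z\e_j)=U(d-z\e_j)<U(d)+z\quad\text{for almost every }z\in(0,d_j).
\]
These types $d-z\e_j$ must therefore be unable to imitate $d$ without risk. If $g_j<d_j$, those with small $z$ could copy $d$ exactly, including $g$. Hence $g_j=d_j$. If $c_j>d_j$, both results of a check in category $j$ have positive probability for type $d$. Every finite history that is possible for the imitator in Lemma~\ref{lem:imit} is then possible for $d$, so the imitator is audited with probability zero as well. Hence $c_j=d_j$.
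\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:regular}]
All estimates are uniform on $S$ as $\theta\downarrow0$. Write $U=U^*$ and $M=N-P$, where
\[
N=\sum_j\nu_jn_j\ge2\bar\nu/\eps,\qquad P=\sum_j\nu_jd_j\,\partial_j\psi .
\]
Let subscripts on $U$ and $P$ denote partial derivatives. The assumptions on $\psi$ give
\[
P=O(\theta)\sqrt{1+|d|},\qquad P_i=O(\theta),\qquad P_{ij}=O(\theta)(1+|d|)^{-3/2}.
\]
Hence $U\le|M|+\sqrt A=O(\sqrt\theta)\sqrt{1+|d|}$. For small $\theta$ we get $U|\partial_j\psi|\le1/2$, which implies (R2).

It also follows that $U^2-NU=A-PU\ge A/2$, so $U\ge N$ and $U\ge\sqrt{A/2}$. The second bound gives $r/U=O(\sqrt\theta)\sqrt{|d|}$, which implies (R3).

Differentiating $U^2=MU+A$ gives
\[
(2U-M)U_i=\nu_i-UP_i,\qquad (2U-M)U_{ij}=-2U_iU_j-P_jU_i-P_iU_j-UP_{ij}.
\]
Since $2U-M=U+A/U\ge U\ge N$, we obtain $|U_i|\le\eps/2+o(1)$ and $U|U_{ij}|\le\eps^2/2+o(1)$. Therefore $U^2\partial_i\partial_j\ln U=UU_{ij}-U_iU_j\ge-3\eps^2/4-o(1)$, and (R1) holds for small $\theta$.
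\end{proof}

\section{Tax-gap bounds and rewards}

We first derive two estimates with $U=U_0$. By Lemma~\ref{lem:rule}, the square-root rule satisfies
\begin{equation}\label{eq:upper}
G=\E U\le\E\sqrt A+\delta,\qquad
\lambda\rho=\E\Bigl[\frac AU+\sum_j\frac{\nu_j^2d_j}{2U^2}\Bigr]\le\E\sqrt A+\frac{\bar\nu}2 .
\end{equation}
For an arbitrary policy, define the truncated loss
\[
\tilde\ell=\frac A{U^2}\,\bar u+\sum_j\frac{\nu_jd_j}U\,\beta_j .
\]
Then $0\le\tilde\ell\le123A/U\le123\sqrt A$, and $\ell\ge\tilde\ell$ wherever $\kappa\ge120\sqrt A$. Thus
\begin{equation}\label{eq:trunc}
\Loss\ge\E\tilde\ell-123\,\E\bigl[\sqrt A\;\mathbf 1\{\kappa<120\sqrt A\}\bigr].
\end{equation}
Since $\partial_jU\ge0$ and $A/U=U-\delta^2/U\ge\sqrt A-\delta$,
\[
\tilde\ell\ge2\sqrt A-2\delta+\sum_j\frac{\nu_jd_j}U\,\Delta_j(0).
\]
Let $\tilde h$ be any $C^1$ density with a finite square-root moment and finite $J_j(\tilde h)$, and put $p=\nu_jd_j\tilde h$. On a line in direction $j$, Lemma~\ref{lem:key} gives $p\Delta_j(0)/U\ge pF'$. Apply \eqref{eq:parts} to $F+1/2$, whose absolute value is less than $2$. The integral of $p\Delta_j(0)/U$ over almost every line is then at least $-2\int|p'|$. Hence
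\begin{equation}\label{eq:lower}
\int\tilde\ell\,\tilde h\ge2\int\sqrt A\,\tilde h-2\delta-2\sum_j\nu_jJ_j(\tilde h).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:sqrt}]
The quantity $\E\sqrt A$ is proportional to $\sqrt\theta$, while $\delta$ and the $\nu_j$ are proportional to $\theta$. So \eqref{eq:upper} gives the upper bound.

For the lower bound, fix $\xi>0$. Choose a $C^1$ density $\tilde h$ with compact support in $S$ such that $\int\sqrt A\,|h-\tilde h|\le\xi\,\E\sqrt A$. This condition does not depend on $\theta$. By \eqref{eq:lower} and $0\le\tilde\ell\le123\sqrt A$,
\[
\E\tilde\ell\ge(2-125\xi)\,\E\sqrt A-O(\theta),
\]
uniformly over policies. The last term of \eqref{eq:trunc} is $o(\sqrt\theta)$ by dominated convergence. Let $\theta\downarrow0$ and then $\xi\downarrow0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:budget}]
For the lower bound take $\lambda=\Sigma^2/(\pi(B+C)^2)$. Then
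\[
\E\sqrt A=\lambda(B+C)=\frac{\Sigma^2}{\pi(B+C)},
\]
and $\{\kappa<120\sqrt A\}$ is the event in the definition of $\zeta$. With $\tilde h=h$, the terms subtracted in \eqref{eq:lower} sum to $\lambda C$. By \eqref{eq:trunc}, any policy with $\rho\le B$ therefore has
\[
G\ge\Loss-\lambda B\ge(2-123\zeta)\,\E\sqrt A-\lambda(B+C)=(1-123\zeta)\,\E\sqrt A .
\]

For the upper bound put $B'=B-\bar\rho/(2\pi)$ and $C'=\bar\rho/(\pi\eps)$, so that $B'-C'\ge B-C>0$. Use the square-root rule with $\lambda=\Sigma^2/(\pi B'^2)$. By \eqref{eq:upper}, $\rho\le B$ and
\[
G\le\frac{\Sigma^2}\pi\cdot\frac{B'+C'}{B'^2}\le\frac{\Sigma^2}{\pi(B'-C')}\le\frac{\Sigma^2}{\pi(B-C)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rewards}]
\emph{Upper bound.} Let $y(c)=\sqrt{A(c)/\gamma}$ and $W_0(c)=\sqrt{\gamma A(c)}+\bar\nu\bar D$. A report with $x\ne T(c)$ is profit-audited and earns no reward. Any other report receives independent Poisson numbers of checks with means $c_j/(\pi y(c))$ and is profit-audited if an entry fails. Independently, it is selected for a profit audit with probability $\theta$. If it is selected and $c=d$, the firm receives $W_0(c)/\theta$.

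A truthful firm gains $W_0(d)$. A firm with $c\ne d$ earns no reward. With $Z=|(c-d)^+|$ and $y=y(c)$, it gains at most $Zf(Z/y)^+\le\gamma y$. A positive gain requires $Z<\bar Dy$. In that case $\gamma y^2=A(c)\le A(d)+\bar\nu\bar Dy$, which implies $\gamma y\le W_0(d)$. Truthful reporting is thus a best response. The loss is
\[
\E\bigl[W_0+A/y+\lambda\theta\rho_Y\bigr]=2\,\E\sqrt{\gamma A}+O(\theta).
\]

\emph{Lower bound.} Let $W\ge0$ and $\ell$ now include expected rewards. Then $\ell\ge W+\kappa a+\lambda\sum_j\rho_jk_j$. The bound on the audit probability in Lemma~\ref{lem:imit} still applies. Since $u$ and rewards are nonnegative and $-\ln(1-z/d_j)\le z/(d_j-z)$, it gives
\[
W(d-z\e_j)\ge z\Bigl[f\Bigl(\frac{\pi k_j(d)\,z}{d_j-z}\Bigr)-a(d)\Bigr].
\]
Let $D^*$ maximize $Df(D)$. Then $f(D^*)=\gamma/D^*$ and $f'(D^*)=-\gamma/D^{*2}$, so convexity gives $f(D)\ge2\gamma/D^*-\gamma D/D^{*2}$.

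Fix a compact box $X\subset S$ with lower corner $\underline d$. Put $A_0=A(\underline d)$, $v=2\sqrt{\gamma A_0}$ and $z=D^*\sqrt{A_0/\gamma}$, so that $z\to0$ with $\theta$. Let
\[
X'=\{d\in X:\ \kappa(d)\ge z,\ d_j-z\ge\underline d_j\text{ for all }j\}.
\]
For $d\in X'$, the last two inequalities give
\[
\min\{W(d-z\e_j),v\}+\kappa(d)a(d)+A_0\,\pi k_j(d)/\underline d_j\ge v .
\]
Average over $j$ with the weights $\omega_j=\nu_j\underline d_j/A_0$, which sum to one:
\[
\sum_j\omega_j\min\{W(d-z\e_j),v\}+\kappa(d)a(d)+\lambda\sum_j\rho_jk_j(d)\ge v .
\]
Extend $h$ by zero outside $S$. A change of variables shows that
\[
\int_{X'}\min\{W(d-z\e_j),v\}\,h(d)\le\int_XWh+v\,\|h(\cdot+z\e_j)-h\|_{1}.
\]
Translation is continuous in $L^1$, and $\int_{X'}h\to\int_Xh$. Hence, uniformly over policies,
\[
\int_X\ell h\ge2\sqrt{\gamma A(\underline d)}\,\Bigl(\int_Xh-o(1)\Bigr).
\]
Given $\xi>0$, choose finitely many boxes with disjoint interiors such that the sum of $\sqrt{A(\underline d)}\int_Xh$ over them is at least $(1-\xi)\E\sqrt A$. This choice does not depend on $\theta$. Sum over the boxes, let $\theta\downarrow0$, and then let $\xi\downarrow0$.
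\end{proof}

\begin{thebibliography}{99}

\bibitem[Azar et~al.(2026)]{azar} Azar, P.~D., S. Goldwasser, A. Moitra, and J.~C. Perdomo (2026). Trust and verification in the new data economy. arXiv:2612.00331.

\bibitem[Ball and Kattwinkel(2019)]{ball} Ball, I. and D. Kattwinkel (2019). Probabilistic verification in mechanism design. arXiv:1908.05556.

\bibitem[Becker and Stigler(1974)]{becker} Becker, G.~S. and G.~J. Stigler (1974). Law enforcement, malfeasance, and compensation of enforcers. \emph{Journal of Legal Studies} 3, 1--18.

\bibitem[Border and Sobel(1987)]{border} Border, K.~C. and J. Sobel (1987). Samurai accountant: A theory of auditing and plunder. \emph{Review of Economic Studies} 54, 525--540.

\bibitem[Carrillo et~al.(2017)]{carrillo} Carrillo, P., D. Pomeranz, and M. Singhal (2017). Dodging the taxman: Firm misreporting and limits to tax enforcement. \emph{American Economic Journal: Applied Economics} 9(2), 144--164.

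\bibitem[Carroll and Egorov(2019)]{carroll} Carroll, G. and G. Egorov (2019). Strategic communication with minimal verification. \emph{Econometrica} 87, 1867--1892.

\bibitem[Glazer and Rubinstein(2004)]{glazer} Glazer, J. and A. Rubinstein (2004). On optimal rules of persuasion. \emph{Econometrica} 72, 1715--1736.

\bibitem[Gouleakis et~al.(2017)]{gouleakis} Gouleakis, T., C. Tzamos, and M. Zampetakis (2017). Certified computation from unreliable datasets. arXiv:1709.03926.

\bibitem[H\"am\"al\"ainen et~al.(2026)]{hfc} H\"am\"al\"ainen, S., E. Ferraz, and S. Castillo Ramos (2026). Optimal hybrid tax enforcement. arXiv:2611.10851.

\bibitem[Heyes(2002)]{heyes} Heyes, A. (2002). A theory of filtered enforcement. \emph{Journal of Environmental Economics and Management} 43, 34--46.

\bibitem[Leslie et~al.(1979)]{leslie} Leslie, D.~A., A.~D. Teitlebaum, and R.~J. Anderson (1979). \emph{Dollar-Unit Sampling: A Practical Guide for Auditors}. Copp Clark Pitman.

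\bibitem[Meir et~al.(2026)]{meir} Meir, R., J. Wagner, and O. Ben-Porat (2026). Truthful reporting of competence with minimal verification. arXiv:2602.14076.

\bibitem[Mookherjee and Png(1989)]{mookherjee} Mookherjee, D. and I. Png (1989). Optimal auditing, insurance, and redistribution. \emph{Quarterly Journal of Economics} 104, 399--415.

\bibitem[Myerson(1981)]{myerson} Myerson, R.~B. (1981). Optimal auction design. \emph{Mathematics of Operations Research} 6, 58--73.

\bibitem[Reinganum and Wilde(1985)]{reinganum} Reinganum, J.~F. and L.~L. Wilde (1985). Income tax compliance in a principal-agent framework. \emph{Journal of Public Economics} 26, 1--18.

\bibitem[Rhoades(1999)]{rhoades} Rhoades, S.~C. (1999). The impact of multiple component reporting on tax compliance and audit strategies. \emph{The Accounting Review} 74, 63--85.

\bibitem[Rochet and Chon\'e(1998)]{rochet} Rochet, J.-C. and P. Chon\'e (1998). Ironing, sweeping, and multidimensional screening. \emph{Econometrica} 66, 783--826.

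\bibitem[S\'anchez and Sobel(1993)]{sanchez} S\'anchez, I. and J. Sobel (1993). Hierarchical design and enforcement of income tax policies. \emph{Journal of Public Economics} 50, 345--369.

\bibitem[Scotchmer(1987)]{scotchmer} Scotchmer, S. (1987). Audit classes and tax enforcement policy. \emph{American Economic Review} 77(2), 229--233.

\bibitem[Slemrod et~al.(2017)]{slemrod} Slemrod, J., B. Collins, J.~L. Hoopes, D. Reck, and M. Sebastiani (2017). Does credit-card information reporting improve small-business tax compliance? \emph{Journal of Public Economics} 149, 1--19.

\bibitem[Townsend(1979)]{townsend} Townsend, R.~M. (1979). Optimal contracts and competitive markets with costly state verification. \emph{Journal of Economic Theory} 21, 265--293.

\bibitem[Yitzhaki(1974)]{yitzhaki} Yitzhaki, S. (1974). A note on income tax evasion: A theoretical analysis. \emph{Journal of Public Economics} 3, 201--202.

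\end{thebibliography}

\end{document}
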